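# Performance-Based Regularization of Convex Stochastic Programs: Optimal Sample Sizes from Variances Alone

Claude

*Autonomous unpublished manuscript*

Performance-based regularization (PBR), proposed by Ban, El Karoui and Lim for portfolio selection, judges a decision by the sampling variance of its estimated performance. We turn this principle into finite-sample guarantees. We assume iid data and a cost that is convex and continuous on a compact convex subset of $\mathbb R^d$, and we write $\kappa=d+\log(1/\delta)$.

Our main result concerns integrable costs with an optimal decision. Suppose the cost difference between this decision and any $r$-optimal one has variance at most $\nu^2$. Then $O(\kappa(1+\nu^2/r^2))$ observations yield an $r$-optimal decision with probability $1-\delta$. The rule knows neither $r$ nor $\nu$. The bound involves no Lipschitz constant, diameter, smoothness, higher moment or further logarithm, and it is minimax optimal up to a constant for $r\le\nu$. We do not claim that this rule is computationally efficient.

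A second rule solves $O(\delta^{-3})$ convex programs and applies to every distribution once $n$ exceeds a constant multiple of $\kappa$. Set aside the worst $O(\kappa/n)$ fraction of its future outcomes. With probability $1-\delta$, its mean cost on the rest exceeds the expected cost of any competitor by at most $O(\sqrt\kappa)$ of that competitor's standard errors. This amount of trimming is necessary. Sample average approximation, and PBR with a fixed variance bound, satisfy neither guarantee even when $d=2$.

*Key words*: stochastic programming, portfolio optimization, regularization, heavy tails, sample complexity

## 1. Introduction

Batching is an old way of making an average trustworthy. Given $n$ iid observations with mean $\mu$ and variance $\sigma^2$, the sample mean may miss $\mu$ by order $\sigma/\sqrt{n\delta}$ with probability $\delta$. A remedy going back to Nemirovsky and Yudin (1983) is to cut the sample into about $\log(1/\delta)$ folds and take the median $\hat\mu$ of the fold averages. With probability $1-\delta$,

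$$|\hat\mu-\mu|\le C\sigma\sqrt{\log(2/\delta)/n}.\tag{1}$$

Thus a variance bound is all that is needed to estimate one expectation.

We ask whether it is also all that is needed to optimize one. The model is

$$\min_{w\in W}\ L(w)=\mathbb E\,\ell(w,X).\tag{SP}$$

**Throughout, $W\subset\mathbb R^d$ is compact and convex, $\ell(w,x)$ is convex and continuous in $w$ and measurable in $x$, and the data $X_1,\dots,X_n$ are iid with law $P$.** None of our bounds depends on the size of $W$.

In portfolio selection, $w=(\pi,a)$ consists of portfolio weights and one auxiliary variable. The costs

$$\ell=(\pi^\top x-a)^2\qquad\text{and}\qquad \ell=a+\frac{(-\pi^\top x-a)^+}{1-\beta}\tag{2}$$

give the variance and the Conditional Value-at-Risk (CVaR) [Rockafellar and Uryasev (2000)].

Sample average approximation (SAA) minimizes $\hat L_n(w)=n^{-1}\sum_i\ell(w,X_i)$. The textbook guarantee [Shapiro et al. (2009), Sec. 5.3] is that SAA is $r$-optimal with probability $1-\delta$ when

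$$n\ge C\,\frac{\nu^2}{r^2}\Big(d\log\frac{\mathrm{Lip}\cdot\mathrm{diam}}{r}+\log\frac1\delta\Big).\tag{3}$$

Here $\nu$ is a *sub-Gaussian* parameter of cost differences, and the cost must have a light-tailed Lipschitz modulus. Heavy-tailed returns violate both conditions.

Ban, El Karoui and Lim (2018) proposed to control estimation error through the variance of the performance estimate itself:

$$\min_{w\in W}\ \hat L_n(w)\quad\text{s.t.}\quad SVar(\hat L_n(w))\le U,\tag{PBR}$$

where $SVar$ is the estimated variance. They derived convex formulations for the two costs in (2), proved consistency, and calibrated $U$ by cross-validation. Their rationale was Chebyshev's inequality for a fixed portfolio, which does not cover a portfolio selected with the same data. It therefore remained unclear what variances alone can guarantee.

This paper has four contributions. Firstly, we show that variances and convexity determine the sample size. For integrable costs with an optimum $w^*$, put

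$$\Delta(w)=L(w)-L(w^*),\qquad \nu(r)^2=\sup_{w:\,\Delta(w)\le r}Var\big[\ell(w,X)-\ell(w^*,X)\big].\tag{4}$$

We construct a rule, whose only parameter is $\delta$, that is $r$-optimal with probability $1-\delta$ whenever

$$n\ge C\Big(1+\frac{\nu(r)^2}{r^2}\Big)\Big(d+\log\frac1\delta\Big)\tag{5}$$

(Theorem 2). Compared with (3), the sub-Gaussian parameter has become a variance, and the Lipschitz assumption and its logarithm have gone. Decisions that are not $r$-optimal may have infinite variance.

Secondly, we give a convex form of PBR with an oracle inequality for every distribution (Theorem 1). It bounds a trimmed out-of-sample cost in terms of the mean and standard error of the *competitor only*. It also accommodates an expectation constraint, such as a target return.

Thirdly, we prove that (5) is optimal up to a constant when $r\le\nu$, and that the trimming level cannot be reduced in order. We also show that SAA, and (PBR) with a fixed $U$, fail both guarantees.

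Finally, we derive bounds for minimum-variance and minimum-CVaR portfolios under low-order moment conditions.

### 1.1. Survey of literature

Maurer and Pontil (2009) introduced sample variance penalization, and Duchi and Namkoong (2019) gave a convex surrogate for it. Their oracle inequalities involve the competitor's variance, as ours does. They assume bounded costs and control of covering numbers or Rademacher complexities. Areces and Duchi (2025) study which losses allow the untrimmed risk to be minimized without distributional assumptions.

Several works relax the assumptions behind (3). Oliveira and Thompson (2023) allow heavy tails under moment conditions on a random Hölder modulus. Liu and Tong (2024) remove the entropy term under moment bounds on subgradients. Carmon et al. (2023) determine the sample complexity of SAA for uniformly Lipschitz costs, up to logarithms. These results constrain increments or derivatives of the cost, whereas (4) constrains only its values.

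Closest to Theorem 2 are the median-of-means methods of Lugosi and Mendelson (2020) and Lecué and Lerasle (2020), and their development for convex stochastic programs by Bartl and Mendelson (2022). The idea of comparing decisions fold by fold comes from this literature. Bartl and Mendelson assume second-order regularity and moment conditions on the Hessians. Their leading term involves a trace, and can be smaller than ours when their assumptions hold. Depersin (2020) analyzes median-of-means through the VC dimension, which is unbounded for convex costs already in the plane.

Our substitute for a complexity assumption is Helly's theorem, used as in scenario optimization [Calafiore and Campi (2005), Campi and Garatti (2011)] and combined with the compression argument of Littlestone and Warmuth (1986). Ramponi and Campi (2018) give distribution-free exceedance bounds for empirical CVaR minimizers. Theorem 1 applies a bound of that kind to fold averages and then uses an inequality of Feige (2006).

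Theorem 2 needs more, because the convex sets to which one would apply Helly's theorem depend on the unknown $w^*$. The rounding and cross-calibration argument that removes this dependence (Theorem 3) is, to our knowledge, new.

**Notations.** We fix $\delta\in(0,1)$ and put $\kappa=d+\log(1/\delta)$. The letters $C$ and $c_0$ denote positive universal constants. We write $\mathrm{sd}$ for standard deviation and $\sigma(w)=\mathrm{sd}[\ell(w,X)]$. The point of least Euclidean norm in a nonempty closed convex set $K$ is $\Pi(K)$. If $Y$ has quantile function $q_Y$, then

$$TM_\alpha[Y]=\frac1{1-\alpha}\int_0^{1-\alpha}q_Y(u)\,du$$

is its mean after the largest $\alpha$ fraction of outcomes is removed. In expressions such as $TM_\alpha[\ell(\hat w,X)]$, the decision $\hat w$ is held fixed and $X$ is a new observation.

## 2. Motivation: What the Sample Variance Cannot See

The constraint in (PBR) detects a decision whose cost fluctuates on the sample. It cannot detect one that is quiet on the sample and costly elsewhere. The next example, in the spirit of Feldman (2016), shows that convexity does not prevent the optimizer from finding such a decision.

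**Proposition 1.** *For every $n\ge2$, $U>0$ and $\Gamma>0$ there is an instance of (SP) on the unit disk, with bounded costs that are at least $-1$, such that:*

1. *some decision has cost identically zero, and $\nu(1)\le2$;*
2. *on every sample of size $n$, SAA and (PBR) have the same unique solution, whose out-of-sample cost exceeds $\Gamma$ with probability at least $1/2$.*

*Proof.* See Appendix A.

By (5), accuracy $1$ is attainable on this instance from $O(\log(2/\delta))$ observations. Reaching (5) therefore requires a different rule from SAA.

## 3. Performance-based regularization on folds

Divide the data into $N$ folds of size $b=\lfloor n/N\rfloor$, discarding any remainder. Let $F_j(w)$ be the average of $\ell(w,X_i)$ over fold $j$. Then $F_1,\dots,F_N$ are iid convex functions, and $F$ denotes an independent copy. Both rules below use $N\le C\kappa$ folds, so that $1/b\le C\kappa/n$.

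### 3.1. Convex fold-wise PBR

We allow a constraint $\mathbb E g(w,X)\le0$, where $g$ satisfies the same assumptions as $\ell$ and has fold averages $G_j$. A target return $\mu_0$ corresponds to $g=\mu_0-\pi^\top x$, and the unconstrained problem to $g=0$.

Set
$$t=\lceil\log(2/\delta)\rceil,\qquad k=t\lceil(d+2)/t\rceil,\qquad N=800k,$$
and arrange the folds in $4t$ groups of equal size. Let $\mathrm{Top}_k$ denote the average of the $k$ largest entries of a list. For every union $I$ of $2t$ groups, solve

$$\min_{w\in W}\ \mathrm{Top}_k\{F_j(w)\}_{j\in I}\quad\text{s.t.}\quad \mathrm{Top}_k\{G_j(w)\}_{j\in I}\le0.\tag{fold-PBR}$$

Let $\hat c$ be the smallest of the optimal values, and let $\hat w$ be the least-norm solution of a program attaining it. If every program is infeasible, put $\hat c=\infty$.

The objective is the average estimated performance plus a nonnegative penalty for its dispersion across folds. Unlike a sample variance penalty, this one preserves convexity. The number of programs is at most $16^t=O(\delta^{-3})$.

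**Theorem 1 (Oracle inequality for every distribution).** *Let $b\ge2$. Let $W_b$ be the set of $w\in W$ for which $\ell(w,X)$ and $g(w,X)$ are square integrable and*
$$\mathbb Eg(w,X)+4000\,\mathrm{sd}[g(w,X)]/\sqrt b\le0.$$
*If $W_b$ is nonempty, then with probability at least $1-\delta$,*

$$TM_{1/b}[\ell(\hat w,X)]\ \le\ \hat c\ \le\ \inf_{w\in W_b}\Big\{L(w)+\frac{4000\,\sigma(w)}{\sqrt b}\Big\}$$

*and $TM_{1/b}[g(\hat w,X)]\le0$. On the same event, $L(\hat w)\le\hat c+\sigma(\hat w)/\sqrt b$ whenever $\ell(\hat w,X)$ is square integrable.*

*Proof.* See Appendix B.2.

**Remark.** The cost of $\hat w$ need not even be integrable. Since $\hat c$ is computed from the data, it also certifies the trimmed out-of-sample cost.

Variance bounds on all of $W$ remove the trimming.

**Corollary 1.** *Let $g=0$ and $n\ge C\kappa$. Suppose the costs are integrable and an optimum $w^*$ exists.*

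*(a) If $\sigma(w)\le\bar\sigma$ on $W$, then $\Delta(\hat w)\le C\bar\sigma\sqrt{\kappa/n}$ with probability at least $1-\delta$.*

*(b) Suppose $Var[\ell(w,X)-\ell(w^*,X)]\le B\Delta(w)$ on $W$, and fix $w_0\in W$. By solving $O(n^{3/2}\delta^{-3})$ convex programs, without knowing $B$, one obtains a decision with $\Delta\le C(B+\Delta(w_0))\kappa/n$ with probability at least $1-\delta$.*

*Proof.* See Appendix B.3.

### 3.2. Paired PBR

Much of the noise in a cost is shared by all good decisions and cancels when they are compared on the same fold. To exploit this, we return to (SP) and define the *margin* of a decision:

$$R_\eta(w)=\inf\big\{\rho\ge0:\ \mathbb P(F(w)-F(v)>\rho)\le\eta\ \text{ for all }v\in W\big\}.$$

The infimum is attained when finite, by right continuity of distribution functions. For a set $S$ of folds, the sample version is

$$\hat R_{S,m}(w)=\max_{v\in W}\ \big[(m+1)\text{-th largest of }F_j(w)-F_j(v),\ j\in S\big].$$

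Thus $\hat R_{S,m}(w)\le\rho$ means that no competitor beats $w$ by more than $\rho$ on more than $m$ folds of $S$. The function $\hat R_{S,m}$ is nonnegative and continuous. We resolve ties among minimizers lexicographically.

Write $\lceil y\rceil_\rho=\rho\lceil y/\rho\rceil$, with $\lceil y\rceil_0=y$. For this rule, set
$$k=d+\lceil\log(6/\delta)\rceil,\qquad m=16k,\qquad M=252m,\qquad N=4M.$$
Split the folds into sets $A_1,T_1,A_2,T_2$ of size $M$, and let $S_h=A_h\cup T_h$.

1. **Calibrate.** Compute $\rho_h=\min_w\hat R_{S_h,m}(w)$ for $h=1,2$. Choose a half $h$ with the smaller value. Put $A=A_h$ and $T=T_h$, and take $\rho=\rho_{3-h}$ from the *other* half.
2. **Fit a pilot.** Let $w_A$ minimize $\hat R_{A,m}$.
3. **List candidates.** For every $H\subset A$ with $|H|\le d$ and every $e\in\{-1,0,1\}^H$, list the least-norm point of
$$\{w\in W:\ F_j(w)\le\lceil F_j(w_A)\rceil_\rho+e_j\rho\ \text{ for all }j\in H\},$$
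provided this set is nonempty.
4. **Validate.** Return a listed point $\hat w$ that minimizes $\hat R_{T,9m}$.

Our main result is the following.

**Theorem 2 (Sample size from local variances).** *Suppose $\mathbb E|\ell(w,X)|<\infty$ for every $w\in W$, $L$ has a minimizer $w^*$, and $b\ge2$. With probability at least $1-\delta$, paired PBR satisfies*

$$\Delta(\hat w)\le r\qquad\text{for every }r>0\text{ such that }\ 182\,\nu(r)\le r\sqrt b.$$

*In particular, the sample size (5) suffices for accuracy $r$.*

Theorem 2 follows from a statement that needs no moments.

**Theorem 3 (Near-optimal margin).** *Let $\eta=1/8064$ and $b\ge1$. For every distribution, with probability at least $1-\delta$, paired PBR satisfies*

$$R_{1/14}(\hat w)\le2\inf_{w\in W}R_\eta(w).$$

**Sketch of the proofs of Theorems 2 and 3.** If the numbers $F_j(w^*)$ were known, we could take the least-norm point satisfying all the constraints $F_j(w)\le F_j(w^*)$. By Helly's theorem this point depends on only $d$ folds, so it cannot overfit.

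The pilot supplies approximate values for the right-hand sides. These are real numbers that depend on every fold in $A$, and they could encode the sample as in Proposition 1. Rounding removes this information. Two decisions of sample margin at most $\rho$ have fold costs within $\rho$ of each other on most folds, so their rounded costs there differ in one of only three ways.

The mesh $\rho$ must be large enough for the half on which it is used, yet be computed without that half. Step 1 arranges this.

Finally, Chebyshev's inequality bounds the margin of $w^*$ against $r$-optimal competitors. Convexity extends the bound along rays to all other competitors. Full proofs are in Appendices B.4 and B.5.

### 3.3. Robust counterpart of paired PBR

The margin is controlled by a distributionally robust regret. This gives a guarantee even when variances are infinite. Let

$$\mathcal Q=\{Q:\ dQ/dP\le8064,\ \ KL(Q\|P)\le9/b\}.$$

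**Proposition 2.** *Suppose the costs are integrable and $b\ge2$. With probability at least $1-\delta$, paired PBR satisfies*

$$\sup_{v\in W}TM_{1/b}[\ell(\hat w,X)-\ell(v,X)]\le2\inf_{w\in W}\ \sup_{Q\in\mathcal Q}\ \sup_{v\in W}\ \mathbb E_Q[\ell(w,X)-\ell(v,X)].$$

*Proof.* See Appendix B.6.

## 4. Optimality of the Sample Size and the Trimming Level

The following lower bounds use standard constructions. They apply to all rules, including randomized ones.

**Proposition 3.** *Let $\delta\le1/8$.*

*(a) Fix $r,\nu>0$. A rule that is $r$-optimal with probability $1-\delta$ on every $d$-dimensional instance with $\nu(r)\le\nu$ requires $n\ge c_0\kappa\nu^2/r^2$. This remains true if we also require $\sigma(w)\le\nu$ on $W$.*

*(b) Let $n\ge\kappa$. Suppose a rule achieves $TM_\alpha[\ell(\hat w,X)]\le0$ with probability $1-\delta$ on every $d$-dimensional instance in which some decision has zero cost almost surely. Then $\alpha\ge c_0\kappa/n$.*

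*Proof.* See Appendix C.1.

Together with Theorem 2, part (a) shows that for $r\le\nu$ and $\delta\le1/8$ the minimax sample size is

$$\Theta\Big(\frac{\nu^2}{r^2}\Big(d+\log\frac1\delta\Big)\Big).$$

The lower bound is attained by linear costs with Gaussian noise. Heavy tails, nonsmoothness and arbitrarily steep costs therefore increase the worst-case sample size by at most a constant factor.

## 5. Results for Portfolio Optimization

Let $W=W_0\times[-\bar a,\bar a]$, where $W_0$ is any compact convex set of portfolios of $p$ assets. Then $d=p+1$. We take $\bar a$ large enough to include an optimal value of $a$ for an optimal portfolio. The excess risk of a portfolio $\hat\pi$ is then at most $\Delta(\hat\pi,\hat a)$.

For the costs in (2), with $a$ equal to the mean return and the Value-at-Risk respectively, the variances in Theorem 1 are

$$Var\big[(\pi^\top(X-\mathbb EX))^2\big]\qquad\text{and}\qquad\frac{Var[(-\pi^\top X-a)^+]}{(1-\beta)^2}.$$

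Divided by $n$, these are the leading population terms in Propositions 1 and 4 of Ban et al. (2018). Theorem 1 thus gives a guarantee in terms of the quantities that PBR was designed to control. In the variance case it does so by convex programming, without approximating the quartic.

Paired PBR gives untrimmed bounds.

**Corollary 2.** *Suppose $\mathbb E\|X\|^2<\infty$ and $n\ge C\kappa$. For paired PBR, each statement below holds with probability at least $1-\delta$.*

*(a) Variance. If every linear function of $X$ has kurtosis at most $\mathcal K\ge1$, and $n\ge C\mathcal K\kappa$, then*
$$Var[\hat\pi^\top X]\le\Big(1+\frac{C\mathcal K\kappa}{n}\Big)\min_{\pi\in W_0}Var[\pi^\top X].$$

*(b) CVaR. If $\sigma(w)\le\bar\sigma$ whenever $\Delta(w)\le r$, and $n\ge C\kappa\bar\sigma^2/r^2$, then the excess CVaR is at most $r$.*

*(c) CVaR with quadratic growth. Suppose that, for some $\gamma,r_0>0$,*
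$$\Delta(\pi,a)\ge\gamma\,\mathbb E\big[((\pi-\pi^*)^\top X+a-a^*)^2\big]\quad\text{whenever }\Delta(\pi,a)\le r_0.$$
*Then the excess CVaR is at most $C\kappa/(\gamma(1-\beta)^2n)$, provided this number is at most $r_0$.*

*Proof.* See Appendix C.2.

Part (a) recovers a rate known from heavy-tailed regression [Lugosi and Mendelson (2020)]. Part (c) gives a $1/n$ rate for a nonsmooth risk measure with only two moments of the returns.

## 6. Conclusion

For convex stochastic programs with iid data, a bound on the variance of performance differences among near-optimal decisions suffices for the minimax sample size. Without any such bound, a convex rule still competes with every decision up to that decision's own standard error, multiplied by $O(\sqrt\kappa)$, after an unavoidable amount of trimming.

The results have three limitations. The constants are far too large for samples such as ten years of monthly returns, and we make no empirical claim. We know no polynomial-time implementation of paired PBR, although Corollary 1 gives convex alternatives under global variance conditions. Lastly, the bounds use the ambient dimension and do not benefit from a small effective dimension.

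## Appendix A: Proof of Proposition 1

Let $X$ be uniform on $\{1,\dots,2n\}$. For $0<\epsilon\le1/8$ put
$$\ell_0(w,x)=-\epsilon\big(w_1+(n+1)^{-x}w_2\big),$$
so that $|\ell_0|\le2\epsilon$ on the disk.

For a multiset $S$ of $n$ observations, the sample average of $\ell_0$ has a unique minimizer $w_S$. It is the unit vector in the direction $(1,\ n^{-1}\sum_{x\in S}(n+1)^{-x})$. Distinct multisets give distinct vectors, by uniqueness of finite expansions in base $n+1$.

Choose $\tau\in(0,1)$ so that the finitely many caps $\{w\in W:w^\top w_S>\tau\}$ are disjoint. Define the convex cost $\ell=\ell_0+h$, where

$$h(w,x)=\frac{\Gamma+1}{1-\tau}\sum_{S:\,x\notin S}(w^\top w_S-\tau)^+.$$

We have $h\ge0$, and $h(w_S,x)=0$ for $x\in S$. Hence $w_S$ is the unique SAA solution on the sample $S$. Its sample costs are at most $2\epsilon$ in absolute value, so for small $\epsilon$ it also solves (PBR). For $x\notin S$, an event of probability at least $1/2$, its cost exceeds $\Gamma$. This proves part 2.

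The decision $0$ has cost zero, so $L(w^*)\le0$. For each $w$, the variable $h(w,X)$ is a nonnegative multiple of the indicator of an event of probability at least $1/2$. Its standard deviation is therefore at most its mean. That mean is at most $1+2\epsilon$ when $\Delta(w)\le1$, and at most $2\epsilon$ at $w^*$. Thus
$$\nu(1)\le(1+2\epsilon)+2\epsilon+4\epsilon\le2.\qquad\square$$

## Appendix B: Proofs of results in Sec. 3

### B.1. Two lemmas

We use the following theorem of Feige (2006). If $V_1,\dots,V_b$ are independent and nonnegative with means at most one, then
$$\mathbb P\Big(\sum_iV_i<\sum_i\mathbb EV_i+1\Big)\ge\frac1{13}.$$

**Lemma 1.** *Let $\bar Y$ be the average of $b\ge2$ iid copies of $Y$, and suppose $\mathbb P(\bar Y>c)<1/13$. Then $TM_{1/b}[Y]\le c$. If $Y$ is square integrable, then also $\mathbb EY\le c+\mathrm{sd}[Y]/\sqrt b$.*

*Proof.* We may take $c=0$. Suppose $TM_{1/b}[Y]>0$. Then $u=q_Y(1-1/b)$ is positive, and
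$$\mathbb E\min(Y,u)=(1-1/b)\,TM_{1/b}[Y]+u/b>u/b.$$
The variables $V_i=1-\min(Y_i,u)/u$ are nonnegative with mean less than $1-1/b$. By Feige's theorem, $\sum_iV_i<b$ with probability at least $1/13$. On that event $\bar Y>0$, a contradiction.

For the second claim, if $\mathbb EY>\mathrm{sd}[Y]/\sqrt b$, Cantelli's inequality gives $\mathbb P(\bar Y>0)\ge1/2$, again a contradiction. $\square$

**Lemma 2.** *Let $K_j$, $j\in I$, be finitely many convex subsets of $\mathbb R^D$ with a common point.*

*(a) If a convex set $K_0$ misses $\bigcap_{j\in I}K_j$, then it misses $\bigcap_{j\in H}K_j$ for some $H\subset I$ with $|H|\le D$.*

*(b) If the $K_j$ are closed subsets of $W$, then $\Pi(\bigcap_{j\in I}K_j)=\Pi(\bigcap_{j\in H}K_j)$ for some $H\subset I$ with $|H|\le d$. Here an intersection over no indices means $W$.*

*Proof.* By Helly's theorem, some subfamily of at most $D+1$ of the sets has empty intersection. This subfamily must include $K_0$, which proves (a). For (b), apply (a) with $K_0=\{w\in W:\|w\|<\|\Pi(\bigcap_{j\in I}K_j)\|\}$. $\square$

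We also use the bound $\sum_{i\le k}\binom Ji\le(eJ/k)^k$ for $1\le k\le J$.

### B.2. Proof of Theorem 1

**Step 1: few folds determine each solution.** Fix a union $I$ of $2t$ groups, so $|I|=400k$. Suppose (fold-PBR) is feasible, with value $c_I$ and least-norm solution $w_I$. Let $J$ index $k$ largest values of $F_j(w_I)$, and let $J'$ index $k$ largest values of $G_j(w_I)$.

Consider the following program in $(w,y,y')\in W\times\mathbb R^2$:

$$\begin{aligned}\min\quad&\frac1k\sum_{j\in J}\max\{F_j(w),y\}\\ \text{s.t.}\quad&\frac1k\sum_{j\in J'}\max\{G_j(w),y'\}\le0,\\&F_j(w)\le y\ \ (j\in I\setminus J),\qquad G_j(w)\le y'\ \ (j\in I\setminus J').\end{aligned}\tag{6}$$

At every feasible point, the two averages in (6) are at least the corresponding $\mathrm{Top}_k$ values. Equality holds at $w_I$ when $y$ and $y'$ are the $k$-th largest entries. So (6) has value $c_I$, and $w_I$ is its least-norm optimal $w$.

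Let $K_j$ be the set defined by the constraints with index $j$ in the last line of (6). Let $K_0$ consist of the points of $W\times\mathbb R^2$ that satisfy the first constraint and one of these two conditions:

- the objective is less than $c_I$;
- the objective is at most $c_I$, and $\|w\|<\|w_I\|$.

The set $K_0$ is convex and misses $\bigcap_jK_j$. By Lemma 2(a), there is a set $H$ of at most $d+2\le k$ indices such that keeping only these in the last line of (6) leaves both $c_I$ and $w_I$ unchanged.

Thus $(w_I,c_I)$ is determined by the triple $(J,J',H)$ and the at most $3k$ folds that it names. Every other fold of $I$ satisfies $F_j(w_I)\le c_I$ and $G_j(w_I)\le0$.

**Step 2: the certificate.** Call a pair $(w,c)$ *unsafe* if a new fold has $F(w)>c$ or $G(w)>0$ with probability at least $1/13$.

Fix $I$ and a triple, and condition on the folds named by the triple. If they determine an unsafe pair, then all remaining folds of $I$ satisfy both inequalities with probability at most $(12/13)^{397k}$. A union bound over $I$ and the triples shows that some $(w_I,c_I)$ is unsafe with probability at most

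$$16^k(400e)^{3k}(12/13)^{397k}\le e^{-k}\le\delta/2.$$

Outside this event, if $\hat c<\infty$, Lemma 1 gives both trimmed inequalities and the bound on $L(\hat w)$.

**Step 3: the value.** Fix $w\in W_b$. We have $\mathbb E(F_j(w)-L(w))^+\le\sigma(w)/(2\sqrt b)$. Call a group *good* if the average of $(F_j(w)-L(w))^+$ over its folds is at most $10\sigma(w)/\sqrt b$, and the analogous inequality holds for $g$.

By Markov's inequality, each group is good with probability at least $9/10$. By Hoeffding's inequality, at least $2t$ of the $4t$ groups are good, except with probability $e^{-1.28t}\le\delta/2$. If $I$ is a union of $2t$ good groups, then

$$\mathrm{Top}_k\{F_j(w)\}_{j\in I}\le L(w)+\frac1k\sum_{j\in I}(F_j(w)-L(w))^+\le L(w)+\frac{4000\,\sigma(w)}{\sqrt b}.$$

The same calculation for $g$ shows that $w$ is feasible for this $I$.

Hence $\mathbb P(\hat c>y)\le\delta/2$ for every $y$ above the infimum in the theorem. Letting $y$ decrease to that infimum completes the proof. $\square$

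### B.3. Proof of Corollary 1

Part (a) is immediate from Theorem 1.

For (b), let $w'$ be a current decision. Apply Theorem 1, on fresh data, to the cost $\ell(w,x)-\ell(w',x)$ with competitor $w^*$. The output $w''$ satisfies

$$\Delta(w'')\le4001\sqrt{B\Delta(w')/b}+\sqrt{B\Delta(w'')/b}.$$

By the arithmetic–geometric mean inequality,
$$\Delta(w'')\le\Delta(w')/8+CB/b.$$

Let $J$ be the largest integer with $16000\cdot4^J\kappa\le n$. Starting from $w_0$, run rounds $j=J,J-1,\dots,1$. Round $j$ uses $\lfloor n2^{-j}\rfloor$ fresh observations and failure probability $\delta2^{-j}$. It has at most $4000\cdot2^j\kappa$ folds, so its fold size satisfies $b_j\ge2$ and $1/b_j\le C4^j\kappa/n$.

With probability at least $1-\delta$, the final gap is at most

$$8^{-J}\Delta(w_0)+\frac{CB\kappa}n\sum_{j\ge1}8^{1-j}4^j\le\frac{C(B+\Delta(w_0))\kappa}n.$$

The total number of programs is $O(8^J\delta^{-3})=O(n^{3/2}\delta^{-3})$. $\square$

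### B.4. Proof of Theorem 3

Each half has $2M=8064k$ folds, so $2M\eta=k$. It has at most $(8064e)^k\le e^{10k}$ subsets of size at most $d$.

For each $h\in\{1,2\}$, let $\mathcal L_h$ be the list produced from $A_h$ with mesh $\rho_{3-h}$. We define this list whether or not the rule selects half $h$. It has at most $3^de^{10k}\le e^{12k}$ elements.

We prove that, for each $h$, each of the following statements fails with probability at most $e^{-k}$.

- **(I)** $\rho_h\le\inf_wR_\eta(w)$.
- **(II)** If $\rho_h\le\rho_{3-h}$, then some $u\in\mathcal L_h$ has $\hat R_{T_h,9m}(u)\le2\rho_{3-h}$.
- **(III)** Every $u\in\mathcal L_h$ with $\hat R_{T_h,9m}(u)\le2\rho_{3-h}$ has $R_{1/14}(u)\le2\rho_{3-h}$.

All six statements then hold with probability at least $1-6e^{-k}\ge1-\delta$. Applying (II) and (III) to the selected half, and (I) to the other half, proves the theorem. Below we write $S,A,T$ for $S_h,A_h,T_h$.

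**Proof of (I).** Fix $w$ and $y>R_\eta(w)$. The sets
$$K_j=\{v\in W:\ F_j(v)\le F_j(w)-y\},\qquad j\in S,$$
are iid, closed and convex. Each fixed $v$ belongs to $K_j$ with probability at most $\eta$.

If $\hat R_{S,m}(w)>y$, then more than $m$ of these sets have a common point. By Lemma 2(b), there is then a set $H$ with $|H|\le d$ such that $\Pi(\bigcap_{j\in H}K_j)$ belongs to at least $m-d\ge15k$ sets with indices outside $H$.

For fixed $H$, conditionally on its folds, the number of such sets is stochastically dominated by a $\mathrm{Bin}(2M,\eta)$ variable. This variable has mean $k$, so it reaches $15k$ with probability at most $e^{(e-1)k-15k}\le e^{-13k}$. A union bound over $H$ gives $\mathbb P(\rho_h>y)\le e^{-3k}$.

This holds for every $y>\inf_wR_\eta(w)$. Letting $y$ decrease to the infimum proves (I).

**Proof of (II).** Condition on the other half, so that $\rho=\rho_{3-h}$ is fixed. Let $w_S$ be the lexicographically smallest minimizer of $\hat R_{S,m}$. It does not depend on the order of the folds in $S$. Now define

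$$K_j=\{w\in W:\ F_j(w)\le\lceil F_j(w_S)\rceil_\rho\},\qquad j\in S.$$

All these sets contain $w_S$. For $H\subset S$ with $|H|\le d$, put

$$u_H=\Pi\Big(\bigcap_{j\in H}K_j\Big),\qquad V_H=\{j\in S:\ u_H\notin K_j\}.$$

This construction commutes with permutations of the folds. By exchangeability, we may therefore treat the sets $V_H$ as fixed and $A$ as a uniformly random half of $S$.

If $|V_H|\ge8m$, Hoeffding's (1963) inequality for sampling without replacement gives
$$\mathbb P(|V_H\cap A|\le2m)\le e^{-|V_H|/8}\le e^{-16k}.$$
Thus, except with probability $e^{-6k}$,

$$|V_H\cap A|\le2m\ \Longrightarrow\ |V_H|<8m\qquad\text{for every }H.\tag{7}$$

Assume (7) and $\rho_h\le\rho$. Since $A\subset S$,

$$\hat R_{A,m}(w_A)\le\hat R_{A,m}(w_S)\le\hat R_{S,m}(w_S)\le\rho.$$

Use $w_A$ and $w_S$ as competitors for one another. It follows that the set
$$I=\{j\in A:\ |F_j(w_A)-F_j(w_S)|\le\rho\}$$
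omits at most $2m$ indices of $A$. For $j\in I$,

$$\lceil F_j(w_S)\rceil_\rho-\lceil F_j(w_A)\rceil_\rho\in\{-\rho,0,\rho\}.\tag{8}$$

This also holds when $\rho=0$.

Let $u=\Pi(\bigcap_{j\in I}K_j)$. By Lemma 2(b), $u=u_H$ for some $H\subset I$ with $|H|\le d$. By (8), $u\in\mathcal L_h$. Since $V_H$ is disjoint from $I$, (7) gives $|V_H|<8m$.

For $j\in S\setminus V_H$ we have $F_j(u)\le F_j(w_S)+\rho$. Hence, for every $v\in W$,

$$\{j\in S:F_j(u)-F_j(v)>2\rho\}\ \subset\ V_H\cup\{j\in S:F_j(w_S)-F_j(v)>\rho\}.$$

The right side has at most $9m$ elements. Therefore $\hat R_{T,9m}(u)\le2\rho$.

**Proof of (III).** Condition on the other half and on the folds of $A$. The list $\mathcal L_h$ and the mesh $\rho=\rho_{3-h}$ are then fixed, and the folds of $T$ remain iid.

Suppose $u\in\mathcal L_h$ has $R_{1/14}(u)>2\rho$. Then some $v$ satisfies $\mathbb P(F(u)-F(v)>2\rho)>1/14$. The number of folds of $T$ on which this inequality holds is binomial with mean at least $M/14=18m$.

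For $\hat R_{T,9m}(u)\le2\rho$ to hold, this number must be at most $9m$. By the Chernoff bound, that has probability at most $e^{-18m/8}=e^{-36k}$. A union bound over the list proves (III). $\square$

### B.5. Proof of Theorem 2

On a segment of $W$, a convex function is bounded in absolute value by a constant times the sum of its absolute values at the endpoints and midpoint. By dominated convergence, $L$ is therefore continuous on every segment.

Put $D(v)=F(v)-F(w^*)$, so that $\mathbb ED(v)=\Delta(v)$. Fix $r$ as in the theorem and let $s=\nu(r)/\sqrt b\le r/182$.

If $\Delta(v)>r$, continuity gives a point $v'=w^*+\lambda(v-w^*)$ with $0<\lambda<1$ and $\Delta(v')=r$. By the definition of $\nu$ and by convexity,

$$\mathrm{sd}[D(v')]\le s,\qquad D(v')\le\lambda D(v).\tag{9}$$

We claim that $R_\eta(w^*)\le90s$. There are two cases.

- If $\Delta(v)\le r$, then $D(v)$ has nonnegative mean and standard deviation at most $s$. Chebyshev's inequality gives $\mathbb P(D(v)<-90s)\le1/8100<\eta$.
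- If $\Delta(v)>r$, then (9) gives $\mathbb P(D(v)<-90s)\le\mathbb P(D(v')\le0)\le s^2/r^2<\eta$.

This proves the claim.

On the event of Theorem 3, which does not depend on $r$, we obtain $R_{1/14}(\hat w)\le180s$. In particular, for a new fold,
$$\mathbb P(D(\hat w)>180s)\le1/14.$$

Suppose $\Delta(\hat w)>r$, and apply (9) with $v=\hat w$. Then $\mathbb P(D(v')>180s)\le1/14$. Lemma 1 yields $r=\Delta(v')\le181s<r$, a contradiction. $\square$

### B.6. Proof of Proposition 2

Let $\omega(w)=\sup_{Q\in\mathcal Q}\sup_v\mathbb E_Q[\ell(w,X)-\ell(v,X)]$, which is nonnegative. We show that $R_\eta(w)\le\omega(w)$.

Otherwise, for some $v$, the event $E=\{F(w)-F(v)>\omega(w)\}$ has probability greater than $\eta$. Conditionally on $E$, the $b$ observations of the fold have a common marginal law $Q$, with $dQ/dP\le1/\eta$. Relative entropy with respect to a product measure is superadditive, so

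$$b\,KL(Q\|P)\le KL\big(P^b(\cdot\mid E)\,\|\,P^b\big)\le\log(1/\eta)<9.$$

Thus $Q\in\mathcal Q$. But
$$\mathbb E_Q[\ell(w,X)-\ell(v,X)]=\mathbb E[F(w)-F(v)\mid E]>\omega(w),$$
a contradiction.

Now apply Theorem 3, and then Lemma 1 to each variable $\ell(\hat w,X)-\ell(v,X)$. $\square$

## Appendix C: Proofs of results in Secs. 4 and 5

### C.1. Proof of Proposition 3

**(a)** Let $W$ be the unit ball and $\ell(w,x)=-\nu\,w^\top x/2$. Let $X\sim\mathcal N(\lambda\xi,I_d)$, where $\|\xi\|=1$ and $\lambda=8r/\nu$. Both variance conditions hold, and $\Delta(w)=4r(1-w^\top\xi)$. Success therefore means $\hat w^\top\xi\ge3/4$.

A successful rule distinguishes $\xi=e_1$ from $\xi=-e_1$. The two sample laws have relative entropy $2n\lambda^2$. By the Bretagnolle–Huber inequality, the two error probabilities sum to at least $\frac12e^{-2n\lambda^2}$. Hence
$$n\lambda^2\ge\tfrac12\log\tfrac1{4\delta}\ge\tfrac16\log\tfrac1\delta.$$

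Next let $\xi$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $z=n\lambda^2/d$. The posterior mean of $\xi_j$ is $d^{-1/2}\tanh Z_j$, where $Z_j=\lambda d^{-1/2}\sum_iX_{ij}$ has second moment $z+z^2$. Thus $\mathbb E\,\hat w^\top\xi\le\sqrt{z+z^2}$.

Success with probability $7/8$ forces $\mathbb E\,\hat w^\top\xi\ge\frac78\cdot\frac34-\frac18>\frac12$. Hence $n\lambda^2\ge d/5$. The two bounds together prove (a).

**(b)** Let $W=[0,1]^d$ and draw $\xi$ uniformly from $W$. With probability $q$, an observation reveals $(j,\xi_j)$ for a uniformly chosen $j$, and the cost is $|w_j-\xi_j|$. Otherwise it reveals nothing and the cost is zero. The decision $\xi$ always costs zero. Any rule almost surely gets every unobserved coordinate wrong.

First take $q=d/(2n)$. The expected number of observed coordinates is at most $d/2$. By Markov's inequality, with probability at least $1/3$ more than $d/4$ coordinates are unobserved. The out-of-sample cost is then positive with probability greater than $d/(8n)$.

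Next take $q=\log(1/\delta)/(2n)\le1/2$. Nothing is observed with probability $(1-q)^n\ge4^{-qn}>\delta$. The out-of-sample cost is then positive with probability $q$.

A nonnegative cost has positive $TM_\alpha$ if it is positive with probability greater than $\alpha$. Averaging over $\xi$, the assumed guarantee therefore requires
$$\alpha\ge\max\Big\{\frac d{8n},\ \frac{\log(1/\delta)}{2n}\Big\}.\qquad\square$$

### C.2. Proof of Corollary 2

**(a)** Put $Z_w=\pi^\top X-a$ and $L^*=L(w^*)$. Every affine function $Z$ of $X$ satisfies $\|Z\|_4\le2\mathcal K^{1/4}\|Z\|_2$.

Let $\Delta(w)\le r$. Optimality of $w^*$ over the convex set $W$ gives $\mathbb E(Z_w-Z_{w^*})^2\le r$. Also $\mathbb E(Z_w+Z_{w^*})^2\le4(L^*+r)$. The cost difference is the product of these two affine functions, so Cauchy–Schwarz yields

$$\nu(r)^2\le64\,\mathcal K\,r(L^*+r).$$

When $b\ge C\mathcal K$, Theorem 2 therefore applies to every $r>0$ with $r\ge C\mathcal KL^*/b$.

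**(b)** Here $\nu(r)\le2\bar\sigma$, and Theorem 2 applies.

**(c)** The positive part is $1$-Lipschitz, so $\nu(r)^2\le r/(\gamma(1-\beta)^2)$ for $r\le r_0$. Apply Theorem 2 with $r=182^2/(\gamma(1-\beta)^2b)$. $\square$
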